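# Unrestricted Matroids, Hypergraphs of Small Codegree, and Nearly Integral Polyhedra

Claude

*Autonomous unpublished manuscript*

## I

Two different reasons are known for a packing problem to agree with its linear programming relaxation.

The first is structural. Edmonds [6] proved that the polyhedra of any two matroids meet in a polyhedron with integer vertices. He observed that this breaks down for three, and he raised the problem of optimizing over the sets independent in three matroids.

The second is statistical. A fractional matching of a hypergraph with bounded edge size can be rounded with little loss if no two vertices share much weight. This principle is due to Rödl [17], Frankl and Rödl [7], and Pippenger, and in its linear programming form to Kahn [8].

The first reason allows any overlap between constraints, but only two systems of them. The second allows any fixed number of systems, but almost no overlap. We show that the two can be used together. A matching problem of small codegree stays nearly integral when it is intersected with an arbitrary matroid, however much that matroid overlaps the other constraints.

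(1) All sets are finite. For a vector $x$, let $x(S)=\sum_{e\in S}x_e$ and $\|x\|=\sum_e|x_e|$. Let $1_S$ be the incidence vector of $S$. The *polyhedron* of a matroid $M$ on $E$ with rank function $r$ is
$$P(M)=\{x\ge 0: x(S)\le r(S)\text{ for every }S\subseteq E\}.$$

(2) A *hypergraph* has a set $V$ of vertices and a family $E$ of subsets of $V$, its edges. Repeated and empty edges are allowed. Let $E_v$ be the set of edges containing $v$. For $x\in\mathbb R_+^E$, call $x(E_v)$ the *degree* of $v$, and call $x(E_u\cap E_v)$, for $u\ne v$, a *codegree*. Given positive integers $b_v$, a *$b$-matching* is a set $I\subseteq E$ with $|I\cap E_v|\le b_v$ for every $v$. Where every $b_v=1$, it is a *matching*.

(3) **Theorem.** *For every $k$ and $0<\varepsilon<1$ there is a $\delta>0$ with the following property. Let $(V,E)$ be a hypergraph whose edges have at most $k$ vertices, and let $M$ be any matroid on $E$. Suppose that $x\in P(M)$, and that*
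$$x(E_v)\le b_v\ \text{ for every } v,\qquad x(E_u\cap E_v)\le\delta\, b_ub_v\ \text{ for every } u\ne v .$$
*Then $(1-\varepsilon)x$ is a convex combination of incidence vectors of $b$-matchings which are independent in $M$.*

A second arbitrary matroid may be placed on the vertices, at the price of an additive error.

(4) **Theorem.** *For every $k$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. Let the edges of $(V,E)$ be non-empty and have at most $k$ vertices. Let $M$ be any matroid on $E$ and $N$ any matroid on $V$. Suppose that $x\in P(M)$, that its vector of degrees is in $P(N)$, and that its codegrees are at most $\delta$. Then some $x'\le x$ with $x'(E)\ge x(E)-\varepsilon|V|$ is a convex combination of incidence vectors of matchings which are independent in $M$ and whose sets of covered vertices are independent in $N$.*

The number $\delta$ does not depend on the matroids or on the size of the hypergraph. No codegree, girth, connectivity or representability condition is placed on the matroids.

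Where $M$ is free and $b=1$, (3) is the known rounding principle. Where $M$ is a partition matroid, it is close to work of Kahn and Kayll [9], and it includes the $n-o(n)$ form of Stein's conjecture, proved by Chakraborti, Christoph, Hunter, Montgomery and Petrov [4]. In those works the heavily overlapping pairs of constraints can be listed and treated by a matching argument. A general matroid offers no such list. For three matroids with no codegree hypothesis, the best possible factor in place of $1-\varepsilon$ is $1/2$ (Linhares, Olver, Swamy and Zenklusen [10]).

Sections II–VII prove (3) and (4). Section VIII gives consequences, among them an asymptotic form of Stein's conjecture for all matroids. Section IX shows why the hypotheses are there.

## II

(5) A *$\beta$-function* is a non-decreasing submodular set function $f$ with $f(\emptyset)=0$. Define $P(f)$ as in (1). We use three results of [6].

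(a) (The greedy algorithm.) $\max\{\omega\cdot x:x\in P(f)\}=\int_0^\infty f(\{e:\omega_e>s\})\,ds$. Hence this maximum is submodular in $\omega$, relative to coordinatewise maximum and minimum. Hence also $P(\sum\lambda_if_i)=\sum\lambda_iP(f_i)$ for $\lambda_i\ge0$.

(b) (The rank formula.) For $x\ge0$,
$$\max\{z(E):z\in P(f),\ z\le x\}=\min_{S\subseteq E}\,[f(S)+x(E-S)].$$

(c) (The intersection theorem.) $P(M_1)\cap P(M_2)$ is the convex hull of the incidence vectors of the sets independent in both $M_1$ and $M_2$.

(6) All random variables take finitely many values, and probability spaces are enlarged when needed. A *$q$-random* subset of $V$ contains each vertex independently with probability $q$. Let $H(Z)$ be the entropy of $Z$, with natural logarithms. Let $h(q)$ be the entropy of a bit with mean $q$.

We use Marton's inequality [11]: a product law $\mu$ on $n$ coordinates can be coupled with any law $\nu$ so that on average at most $\sqrt{nD(\nu\|\mu)/2}$ coordinates differ, where $D$ is relative entropy. Applying it to conditional laws and averaging gives the following.

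*If $c\in[0,1]^n$ has independent coordinates and $Z$ is any random variable, then there is a $c'$ which has the law of $c$, is independent of $Z$, and satisfies $\mathbb E\|c-c'\|\le\sqrt{nH(Z)/2}$.*

Most of the work is in a special case of (3).

(7) **Theorem.** *For every $k\ge2$ and $0<\varepsilon<1/2$ there is a $\delta>0$ with the following property. Let $|V|=n$, let every edge have exactly $k$ vertices, and let $M$ be a matroid on $E$. Let $x\in P(M)$ have degrees at most $1$ and codegrees at most $\delta$. Then for every $w\in[0,1]^E$ there is an independent matching $I$ with*
$$w(I)\ge w\cdot x-10\varepsilon n .$$

(8) Through Section VI the data of (7) are fixed. Note that $x_e\le\delta$, that $k\,x(E)\le n$, and that $x(E)\le\delta n^2$. Taking $\delta\le\varepsilon^2$, we may therefore assume $n>1/\varepsilon$. Put
$$\eta=\varepsilon^2/10,\qquad \ell=\lceil1/\varepsilon\rceil,\qquad \kappa=\varepsilon/(k\ell).$$
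Further constants $\sigma$, $m_0$, $q$ and $\delta$ will be chosen in that order. Each depends only on $k$, $\varepsilon$ and its predecessors.

(9) An *arrow* is an edge with one of its vertices marked as the *head*. Its other $k-1$ vertices are its *tails*. An arrow has the weight $w_e$ of its edge. A set of arrows is *independent* if their edges are distinct and form an independent set of $M$. This defines a matroid; let $P$ be its polyhedron.

For a vector $a$ indexed by arrows, let $p_v(a)$ be its sum over the arrows with head $v$. Let $t_v(a)$ be its sum over the arrows having $v$ as a tail. Let
$$P^1=\{a\in P:p(a)\le1\}.$$
By (5c), $P^1$ is the convex hull of the independent sets of arrows with distinct heads. Every $a\in P^1$ has $\|a\|\le n$.

(10) Given $a\in P$ and $\alpha,\tau\in\mathbb R_+^V$, we can decrease $a$, one constraint at a time, until $p(a)\le\alpha$ and $t(a)\le\tau$. The total decrease is at most $\|(p(a)-\alpha)^+\|+\|(t(a)-\tau)^+\|$. Call this *trimming*.

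The proof of (7) has three parts. Section III shows that little fractional value is lost if all tails must lie in a very sparse random set. Sections IV and V find one set of heads which serves for most such sparse sets. Section VI builds the matching by short exchanges, drawing tails from a pool of unused vertices which is continually renewed.

## III

Products of vectors, such as $\beta1_U$, are coordinatewise.

(11) **Lemma.** *Let $0<q<1$, and let $\delta$ be small enough. There are $\alpha,\beta\in\mathbb R_+^V$ with $\alpha+\beta\le1-\varepsilon$, and vectors $a(U)\in P$ for $U\subseteq V$, such that*
$$p(a(U))\le\alpha,\qquad t(a(U))\le\beta1_U/q,$$
*and such that $\mathbb E\,w\cdot a(U)\ge w\cdot x-4\varepsilon n$ when $U$ is $q$-random.*

(12) Put $K=2^k/\varepsilon$ and $q'=q(\varepsilon/K)^2$. Let $U'$ be $q'$-random. Independently, let $G$ contain each edge $e$ independently with probability $Kx_e(q')^{1-k}$, which is at most $1$ for small $\delta$. For $X\subseteq V$, let $G(X)$ be the set of edges of $G$ having at most one vertex outside $X$. Define the $\beta$-function
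$$f(S)=\mathbb E\,r(S\cap G(U')),\qquad S\subseteq E .$$

(13) *Let $X\subseteq V$ be a random set independent of $U'$, with $|X|\le s$, and with $\Pr(v\in X)\le\gamma$ for every $v$. Then the laws of $U'\cup X$ and $U'$ are within $\sqrt{s\gamma(q')^{-s}}$ in total variation.*

Indeed, the density of the first law relative to the second is $\mathbb E_X[(q')^{-|X|}1_{\{X\subseteq U'\}}]$. Where $X'$ is an independent copy of $X$, the second moment of this density is $\mathbb E(q')^{-|X\cap X'|}\le1+s\gamma(q')^{-s}$.

(14) **Lemma.** *If $\delta$ is small enough, then $f(S)\ge x(S)-\varepsilon n$ for every $S\subseteq E$.*

Proof: We may assume $f(S)\le n$. Let $F(X)$ be the span in $M$ of $S\cap G(X)$. It increases with $X$. For $e\in S$ and $T\subseteq e$, let
$$\nu(e,T)=\Pr\big(e\notin F(U'\cup T)\big).$$
Let $\nu_j$ be the sum, over $e\in S$, of $x_e$ times the average of $\nu(e,T)$ over the $j$-element sets $T\subseteq e$. Since $x\in P(M)$,
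$$f(S)\ge\mathbb E\,x(F(U'))\ge x(S)-\nu_0 .$$
So we must bound $\nu_0$.

First consider $\nu_{k-1}$. Choose a $(k-1)$-element set $T_e\subseteq e$ for each $e\in S$. With probability at least $Kx_e\nu(e,T_e)$, we have $e\in G$ and $T_e\subseteq U'$, and $e$ is not spanned by the other members of $S\cap G(U')$. The number of such $e$ is at most the rank of $S\cap G(U')$. Averaging over the choices of $T_e$ gives $\nu_{k-1}\le f(S)/K\le n/K$.

We next show that
$$\nu_j\le2\nu_{j+1}+n/K\qquad\text{for }0\le j\le k-2. \tag{15}$$

Fix a vertex $u$. Draw a triple $(e,T,v)$ as follows. Choose $e\in S\cap E_u$ with probability $x_e$; with the remaining probability the draw is void. Choose uniformly a $j$-element set $T\subseteq e-u$, and then a vertex $v\in e-u-T$. Void draws contribute zero to everything below.

Make $L$ independent draws $(e_i,T_i,v_i)$, and put
$$X_i=U'\cup T_1\cup\dots\cup T_L\cup\{v_1,\dots,v_i\},\qquad 0\le i\le L.$$
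Call $i$ *good* if
$$e_i\in F(X_0+u),\qquad e_i\in F(X_i),\qquad e_i\notin F(X_{i-1}).$$
Each good $e_i$ lies outside the span of $F(X_0)$ and the earlier good edges. All of them lie in $F(X_0+u)$. Their number is therefore at most
$$r(F(X_0+u))-r(F(X_0))\le|G\cap E_u|,$$
which has mean at most $K(q')^{1-k}$.

By monotonicity, $\Pr(e_i\notin F(X_0+u))\le\mathbb E\,\nu(e,T+u)$ and $\Pr(e_i\notin F(X_i))\le\mathbb E\,\nu(e,T+v)$. Also $X_{i-1}=U'\cup X\cup T_i$, where $X$ is determined by the other draws. This $X$ has at most $kL$ members. It omits $u$, and it contains any other given vertex with probability at most $L\delta$. By (13),
$$\Pr(e_i\notin F(X_{i-1}))\ge\mathbb E\,\nu(e,T)-\sqrt{kL^2\delta(q')^{-kL}} .$$
Averaging over $i$, we get
$$\mathbb E\,\nu(e,T)\le\mathbb E\,\nu(e,T+u)+\mathbb E\,\nu(e,T+v)+\frac{K(q')^{1-k}}L+\sqrt{kL^2\delta(q')^{-kL}} .$$
Choose $L$, and then $\delta$, so that the last two terms total at most $1/K$. Summing over $u$ gives $k\nu_j\le2k\nu_{j+1}+n/K$, and hence (15).

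It follows that $\nu_0\le2^kn/K=\varepsilon n$. ∎

Proof of (11): By (14) and (5b), there is a $z\in P(f)$ with $z\le x$ and $z(E)\ge x(E)-\varepsilon n$. By (5a), $z$ is the mean of vectors $z(U',G)\in P(M)$, each supported on $G(U')$. Move each coordinate of $z(U',G)$ to an arrow of that edge whose tails lie in $U'$. Then average over $G$. This gives $a^0(U')\in P$ such that, for an arrow $d$ with edge $e$ and set of tails $T$,
$$a^0_d(U')=1_{\{T\subseteq U'\}}\,\phi_d(U'-T),\qquad 0\le\phi_d\le Kx_e(q')^{1-k}.$$
Let $y=\mathbb E\,a^0(U')$. Then $w\cdot y\ge w\cdot x-\varepsilon n$, and $p_v(y)+t_v(y)=z(E_v)\le1$.

Now obtain $U'$ from the $q$-random set $U$ by keeping each member independently with probability $q'/q$. Define
$$a^1(U)=\mathbb E[a^0(U')\mid U]\in P,\qquad y^U_d=y_d\,q^{1-k}1_{\{T\subseteq U\}} .$$
The squared correlation of $1_{U'}(v)$ and $1_U(v)$ is at most $q'/q$. Expanding $\phi_d$ in the orthonormal product basis therefore gives
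$$\operatorname{Var}\mathbb E[\phi_d\mid U]\le(q'/q)\operatorname{Var}\phi_d .$$
Since $\phi_d$ does not depend on the coordinates in $T$,
$$\mathbb E|a^1_d(U)-y^U_d|=(q')^{k-1}\,\mathbb E\big|\mathbb E[\phi_d\mid U]-\mathbb E\phi_d\big|\le Kx_e\sqrt{q'/q}=\varepsilon x_e .$$
Thus the coordinatewise minimum $a^2(U)$ of $a^1(U)$ and $y^U$ is in $P$, and its expected weight is at least $w\cdot x-2\varepsilon n$.

The sum $p_v(y^U)$ has mean $p_v(y)$. Two of its terms are independent unless their edges share a vertex other than $v$. So its variance is at most $k\delta q^{2-2k}$. Given $v\in U$, the sum $q\,t_v(y^U)$ has mean $t_v(y)$ and obeys the same variance bound. If $v\notin U$, it is zero.

Hence trimming $a^2(U)$ to the bounds $p(y)$ and $t(y)1_U/q$ costs on average at most $2nq^{1-k}\sqrt{k\delta}$. This is at most $\varepsilon n$ for small $\delta$. Multiply the result by $1-\varepsilon$, and put $\alpha=(1-\varepsilon)p(y)$ and $\beta=(1-\varepsilon)t(y)$. ∎

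The codegree hypothesis has now done its work in the proof of (7).

## IV

The vectors of (11) may use a vertex partly as a head and partly as a tail. We shall separate the two roles by giving small random rewards to heads.

(16) For $p\in[0,1]^V$, let $\operatorname{fr}(p)=\sum_v\min(p_v,1-p_v)$. Clearly,
$$\|p-p'\|\le2\operatorname{fr}\big((p+p')/2\big).$$

(17) **Lemma.** *Let $\omega$ be any real weighting of the arrows. For $c\in\mathbb R^V$, let*
$$g(c)=\max\{\omega\cdot a+c\cdot p(a):a\in P^1\}.$$
*There are thresholds $\theta_v\in(-\infty,\infty]$, each depending only on $\omega$ and the coordinates of $c$ other than $c_v$, with the following property. If $a\in P^1$ has objective value $g(c)-\Delta$, then for every $\xi>0$,*
$$\operatorname{fr}(p(a))\le\tfrac12\,|\{v:|c_v-\theta_v|<\xi\}|+2\Delta/\xi .$$

Proof: Dualizing the constraints $p(a)\le1$ gives
$$g(c)=c(V)+\min_{\lambda\le c}\Big[\max_{a\in P}\big(\omega\cdot a+\lambda\cdot p(a)\big)-\lambda(V)\Big].$$
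The bracket is submodular in $\lambda$, by (5a). If $\lambda\le c$ and $\lambda'\le c'$, then $\lambda\vee\lambda'\le c\vee c'$ and $\lambda\wedge\lambda'\le c\wedge c'$. Hence $g$ is submodular.

The vertices of $P^1$ are integral. So, as a function of $c_v$ alone, $g$ has slope $0$ up to some $\theta_v$ and slope $1$ beyond it. Let
$$S_0=\{v:c_v\le\theta_v-\xi\},\qquad S_1=\{v:c_v\ge\theta_v+\xi\}.$$
Raising one coordinate in $S_0$ by $\xi$ leaves $g$ unchanged. Lowering one coordinate in $S_1$ by $\xi$ lowers $g$ by $\xi$. By submodularity,
$$g(c+\xi1_{S_0})\le g(c),\qquad g(c-\xi1_{S_1})\le g(c)-\xi|S_1| .$$
Evaluating these two objectives at $a$ gives
$$\xi\sum_{v\in S_0}p_v(a)\le\Delta,\qquad \xi\sum_{v\in S_1}(1-p_v(a))\le\Delta .$$
Each remaining vertex contributes at most $1/2$. ∎

(The thresholds are those of the isolation lemma [12]. The submodularity of $g$ is a familiar fact of discrete convex analysis [14].)

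(18) Let $B=\lceil2/\eta\rceil$. From now on the coordinates of $c$ are independent and uniform on $\{\varepsilon/B,2\varepsilon/B,\dots,\varepsilon\}$. For $\tau\in\mathbb R_+^V$, let
$$Q(\tau)=\{a\in P^1:t(a)\le\tau\}.$$
A *plan* for $\tau$ is a random vector $a\in Q(\tau)$, jointly distributed with $c$, such that $\mathbb E\,p(a)\le\alpha$. Its *value* is $\mathbb E[w\cdot a+c\cdot p(a)]$. Let $\Phi(\tau)$ be the largest value of a plan.

Replacing $a$ by $\mathbb E[a\mid c]$ shows that $\Phi(\tau)$ is the optimum of a finite linear program. Fix an optimum plan $a_\tau(c)$ which is a function of $c$. Clearly $\Phi$ is concave, and $0\le\Phi\le2n$.

(19) **L****emma.** *There is a $\sigma>0$, depending only on $k$ and $\varepsilon$, with the following property. If $\tau$ has at most $\sigma n$ non-zero coordinates, then every plan $a$ for $\tau$ of value at least $\Phi(\tau)-\sigma n$ satisfies $\mathbb E\operatorname{fr}(p(a))\le\eta n$.*

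Proof: Take $1/\sigma$ to be a large integer. By duality there is a $\mu\in\mathbb R_+^V$ such that $\Phi(\tau)=\mu\cdot\alpha+\mathbb E\,\Gamma(c)$, where
$$\Gamma(c)=\max\{w\cdot a+(c-\mu)\cdot p(a):a\in Q(\tau)\}.$$
The given plan falls short of this maximum by at most $\sigma n$ on average.

For each $c$, choose optimum multipliers $\pi=\pi(c)\in\mathbb R_+^V$ for the constraints $t(a)\le\tau$. The plan then falls short, by at most $\sigma n$ on average, of the maximum over $P^1$ of
$$w\cdot a+(c-\mu)\cdot p(a)-\pi\cdot t(a). \tag{20}$$
An arrow having a tail $v$ with $\pi_v\ge2$ has a non-positive coefficient in (20). So we may take $\pi\le2$, with $\pi_v=2$ wherever $\tau_v=0$.

Round the coordinates of $\pi$ up to multiples of $\sigma$, and call the result $Z$. At most $\sigma n$ of its coordinates vary, so $H(Z)\le\sigma n\log(3/\sigma)$. Take $c'$ as in (6).

Replacing $(\pi,c)$ by $(Z,c')$ changes (20) by at most $k\sigma n+\|c-c'\|$ throughout $P^1$. For the new objective, the average shortfall of the plan is therefore at most
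$$\Delta=\Big((2k+1)\sigma+\sqrt{2\sigma\log(3/\sigma)}\Big)\,n .$$

Given $Z$, the coordinates of $c'$ are independent and uniform. At most two of the $B$ values of $c'_v$ are at distance less than $\varepsilon/B$ from a given threshold. By (17), with $\xi=\varepsilon/B$,
$$\mathbb E\operatorname{fr}(p(a))\le n/B+2B\Delta/\varepsilon .$$
This is at most $\eta n$ for small $\sigma$. ∎

## V

(21) Let $j_0=\lceil4/(\eta\sigma)\rceil$ and $m_0=2^{j_0}$. We require $q$ to be so small that
$$4m_0q\le\eta\sigma\qquad\text{and}\qquad m_0h(q)\le\sigma^2 .$$
For a sequence $Z=(U_1,\dots,U_m)$ of subsets of $V$, let
$$\tau(Z)=\frac{\beta}{mq}\,(1_{U_1}+\dots+1_{U_m}).$$
Call $Z$ an *$m$-sample* if the $U_j$ are independent and $q$-random.

(22) **Lemma.** *There are an $m\le m_0$ and a random set $A\subseteq V$, with $\bar\alpha=\mathbb E\,1_A\le\alpha$, which have the following properties.*

(a) *For every random variable $Z$ with $H(Z)\le\sigma^2n$,*
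$$\mathbb E\big\|\mathbb E[1_A\mid Z]-\bar\alpha\big\|\le4\eta n .$$

(b) *For every $m$-sample $Z$, however it depends on $A$, there is a random $a\in P$ with*
$$p(a)\le1_A,\qquad t(a)\le\tau(Z),\qquad \mathbb E\,w\cdot a\ge w\cdot x-6\varepsilon n .$$

Proof: Let $\Phi_m$ be the mean of $\Phi(\tau(Z))$ for an $m$-sample $Z$. By (11), $\Phi_1\ge w\cdot x-4\varepsilon n$. By concavity, $\Phi_m\le\Phi_{2m}\le2n$. So some power of two, $m\le m_0$, satisfies
$$\Phi_m\ge w\cdot x-4\varepsilon n,\qquad \Phi_{2m}-\Phi_m\le2n/j_0 .$$

Let $\tau$ and $\tau'$ come from two $m$-samples, independent of each other and of $c$. Let $\bar\tau=(\tau+\tau')/2$. The non-negative quantity
$$\Phi(\bar\tau)-\tfrac12\Phi(\tau)-\tfrac12\Phi(\tau')$$
has mean at most $2n/j_0$. The number of non-zero coordinates of $\bar\tau$ has mean at most $2mqn$. By Markov's inequality, both are at most $\sigma n$ with probability at least $1-\eta$.

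In that event (19) applies to the plan $(a_\tau+a_{\tau'})/2$ for $\bar\tau$. By (16),
$$\mathbb E\|p(a_\tau(c))-p(a_{\tau'}(c))\|\le3\eta n .$$
With probability at least $1/2$, the vector $\tau'$ has at most $\sigma n$ non-zero coordinates. So we can fix one such value $\tau^*$ for which $p^*(c)=p(a_{\tau^*}(c))$ satisfies
$$\mathbb E\|p(a_\tau(c))-p^*(c)\|\le6\eta n. \tag{23}$$

Given $c$, put each $v$ in $A$ independently with probability $p^*_v(c)$. Then $\bar\alpha=\mathbb E\,p^*(c)\le\alpha$. By (19),
$$\mathbb E\|1_A-p^*(c)\|\le2\,\mathbb E\operatorname{fr}(p^*(c))\le2\eta n .$$

Now let $H(Z)\le\sigma^2n$. Take $c'$ as in (6), so that $\mathbb E\|c-c'\|\le\sigma n$. The vector $(a_{\tau^*}(c)+a_{\tau^*}(c'))/2$ is a plan for $\tau^*$, and its value is at least $\Phi(\tau^*)-\sigma n$. By (19) and (16), $\mathbb E\|p^*(c)-p^*(c')\|\le2\eta n$. Hence
$$\mathbb E\|1_A-p^*(c')\|\le4\eta n. \tag{24}$$
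Since $\mathbb E[p^*(c')\mid Z]=\bar\alpha$, this proves (a).

An $m$-sample $Z$ has entropy $mh(q)n\le\sigma^2n$. Take $c'$ as above, and let $a=a_{\tau(Z)}(c')$. Since $Z$ and $c'$ are independent, $\mathbb E\,w\cdot a\ge\Phi_m-\varepsilon n$. For the same reason, (23) holds with $(\tau(Z),c')$ in place of $(\tau,c)$. Together with (24), this gives
$$\mathbb E\|p(a)-1_A\|\le10\eta n\le\varepsilon n .$$
Trimming proves (b). ∎

## VI

The set $A$ of (22) will contain all heads. Tails will be drawn from a changing pool $W\subseteq V-A$.

(25) Let $R(A,W)$ be the set of $a\in P$ such that

(a) $p(a)\le1_A$ and $t(a)\le\beta1_W/\varepsilon$; and

(b) for all vertices $u$ and $v$, the sum of $a$ over the arrows having head $u$ and a tail $v$ is at most $\kappa$.

Let $\operatorname{val}(A,W)$ be the maximum of $w\cdot a$ over $R(A,W)$. We further require that $m_0q\le\varepsilon\kappa$.

(26) **Lemma.** *Let $W\subseteq V-A$ be a random set with $\Pr(v\in W)=\varepsilon$ for every $v$. Suppose that*
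$$\mathbb E\big\|\mathbb E[1_W\mid Z]-\varepsilon1_V\big\|\le5\eta n$$
*for every $Z$ with $H(Z)\le m_0h(q)n$. Then $\mathbb E\operatorname{val}(A,W)\ge w\cdot x-7\varepsilon n$.*

Proof: Given $(A,W)$, form $Z=(U_1,\dots,U_m)$ by putting each $v\in W$ in each $U_j$ independently with probability $q/\varepsilon$. Each of the $mn$ bits of $Z$ has mean $q$. So $H(Z)\le mh(q)n$.

We alter $Z$ into an $m$-sample $Z'$, one bit at a time. Given the earlier bits of $Z$, the bit $(j,v)$ has mean
$$\chi=(q/\varepsilon)\Pr(v\in W\mid\text{earlier bits}).$$
Using fresh randomness, give it conditional mean $q$ by changing it with conditional probability $|\chi-q|$. Conditioning also on the earlier fresh randomness does not affect $\chi$. So the new bits are independent, and $Z'$ is an $m$-sample.

By Jensen's inequality and the hypothesis, the expected number of changed bits is at most $m(q/\varepsilon)\,5\eta n$. Thus
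$$\mathbb E\|\tau(Z')-\tau(Z)\|\le5\eta n/\varepsilon\le\varepsilon n .$$

Apply (22b) to $Z'$, and trim so that $t(a)\le\tau(Z)$. Then $\mathbb E\,w\cdot a\ge w\cdot x-7\varepsilon n$. It remains to see that $\mathbb E[a\mid A,W]\in R(A,W)$.

Condition (25a) holds because $\mathbb E[\tau(Z)\mid A,W]=\beta1_W/\varepsilon$. For $a$ itself, the sum in (25b) is at most $1$, and it vanishes unless $v$ is in some $U_j$. Its conditional mean is therefore at most $mq/\varepsilon\le\kappa$. ∎

(27) Given $A$, a *state* is a pair $(I,W)$ such that $W\subseteq V-A$, and $I$ is an independent set of arrows with mutually disjoint edges, with heads in $A$, and with tails outside $A\cup W$.

(28) **Lemma.** *Let $(I,W)$ be a state, and let $a\in R(A,W)$. There is a random independent set $I'$ of arrows, with mutually disjoint edges, such that*

(a) *$I'$ differs from $I$ in at most $2\ell+1$ arrows;*

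(b) *each member of $I$ is removed with probability exactly $1/n$;*

(c) *each other arrow $d$ is added with probability at most $a_d/n$; and*

(d) $\mathbb E\,w(I')\ge(1-1/n)\,w(I)+(w\cdot a)/n-2\varepsilon$.

Proof: By (5c), $a$ is the mean of $1_J$ for a random independent set $J$ of arrows with distinct heads. The tails of $J$ lie in $W$, so $J\cap I=\emptyset$. Let $I[u]$ be the member of $I$ with head $u$. Where there is none, the corresponding term is omitted below.

Consider the members of $J$ spanned by $I$. The fundamental circuits of any $s$ of them together contain at least $s$ members of $I$. By Hall's theorem they have distinct exchange partners in $I$. Map the head of each to the head of its partner, and extend this map to a permutation $\psi_J$ of $V$. Then
$$I-I[\psi_J(u)]+d$$
is independent whenever $d\in J$ has head $u$.

Take independent copies $J_1,\dots,J_\ell$ of $J$, and an independent uniform vertex $u_0$. Put $u_i=\psi_{J_i}(u_{i-1})$. Each $u_i$ is uniform. Let $d_i$ be the member of $J_i$ with head $u_{i-1}$, if there is one. Then $\Pr(d_i=d)=a_d/n$.

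Discard $d_i$ if it shares a tail with an earlier $d_j$. By (25b), this has probability at most $k\ell\kappa=\varepsilon$. Omitting absent and discarded terms, put
$$y=1_I+\frac1{\ell+1}\Big(\sum_{i=1}^{\ell}1_{d_i}-\sum_{i=0}^{\ell}1_{I[u_i]}\Big).$$

This $y$ is the average of the incidence vectors of the independent sets
$$I-I[u_0],\qquad I-I[u_i]+d_i\quad(1\le i\le\ell).$$
It is also the average of the incidence vectors of the sets
$$I-I[u_\ell],\qquad I-I[u_{i-1}]+d_i\quad(1\le i\le\ell),$$
each of which has distinct heads. Hence $y\in P^1$.

By (5c), choose an independent set $I'$ with distinct heads whose conditional mean is $y$. Its heads lie in $A$. Its new tails are distinct members of $W$, and its old tails lie outside $A\cup W$. So its edges are disjoint.

Properties (a), (b) and (c) follow from the formula for $y$. The expected weight added is at least
$$\frac{\ell}{\ell+1}\Big(\frac{w\cdot a}n-\varepsilon\Big)\ge\frac{w\cdot a}n-2\varepsilon,$$
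which gives (d). ∎

(Rounding in the intersection of two matroids by short random exchanges is due to Chekuri, Vondrák and Zenklusen [5]. Random reserves of vertices are a standard device for rainbow matchings; see [13].)

(29) We now define a sequence of states $(I_s,W_s)$, $0\le s\le\ell n$. Put
$$\rho_v=\frac{\varepsilon}{1-\bar\alpha_v},\qquad \lambda_v=\frac1{\rho_v}-1 .$$
Since $\bar\alpha+\beta\le1-\varepsilon$, we have $\varepsilon\le\rho_v\le1$ and $\beta_v/\varepsilon\le\lambda_v\le1/\varepsilon<n$.

Draw $A$ once. Let $I_0=\emptyset$. Put each $v\notin A$ in $W_0$ independently with probability $\rho_v$.

From a state $(I,W)$, obtain $I'$ by (28), using a vector $a$ which attains $\operatorname{val}(A,W)$. Obtain $W'$ from $W$ as follows.

(a) Delete the tails of the added arrows. This deletes a given $v\in W$ with probability at most $t_v(a)/n\le\lambda_v/n$. Make further independent deletions, so that each $v\in W$ is deleted with total probability exactly $\lambda_v/n$.

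(b) Insert the tails of the removed arrows. Insert also, independently with probability $1/n$, each vertex outside $A\cup W$ which is not a tail of $I$. By (28b), every vertex outside $A\cup W$ is inserted with probability exactly $1/n$.

Then $(I',W')$ is again a state.

(30) **Lemma.** *If $q$ is small enough, then every $W_s$, $0\le s\le\ell n$, satisfies the hypotheses of* (26).

Proof: Let $Y_s=1_{W_s}-\rho1_{V-A}$. Let $X_s$ be $1_{W_s}$ minus its conditional mean, given $A$ and the earlier states. By (29),
$$Y_s(v)=\Big(1-\frac1{n\rho_v}\Big)Y_{s-1}(v)+X_s(v).$$
Thus $Y_s$ is a sum of $Y_0,X_1,\dots,X_s$, each multiplied coordinatewise by non-random numbers in $[0,1]$. In particular $\mathbb E\,Y_s=0$, so $\Pr(v\in W_s)=\rho_v(1-\bar\alpha_v)=\varepsilon$.

The number of vertices changed in one step is at most $k(2\ell+1)$ plus a sum of at most $n$ independent bits, each of mean at most $1/(\varepsilon n)$. Hence the conditional mean of $\exp\|X_s\|$ is at most some $C$ depending only on $k$ and $\varepsilon$.

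Let $0<\theta\le1$, and fix $z\in[-\theta,\theta]^V$. The power series of the exponential gives
$$\exp(z\cdot X_s)\le1+z\cdot X_s+\theta^2\exp\|X_s\| .$$
So the conditional mean of $\exp(z\cdot X_s)$ is at most $\exp(C\theta^2)$. Given $A$, the coordinates of $Y_0$ are independent, centred, and at most $1$ in absolute value. So the conditional mean of $\exp(z\cdot Y_0)$ is at most $\exp(\theta^2n)$. With $C'=1+C\ell$, we obtain
$$\mathbb E\exp(z\cdot Y_s)\le\exp(C'\theta^2n).$$

Let $Z$ be any random variable. For each of its values $\zeta$, let $z$ be $\theta$ times the sign vector of $\mathbb E[Y_s\mid Z=\zeta]$. By Jensen's inequality,
$$\theta\,\big\|\mathbb E[Y_s\mid Z=\zeta]\big\|\le\log\mathbb E[\exp(z\cdot Y_s)\mid Z=\zeta]\le C'\theta^2n-\log\Pr(Z=\zeta).$$
Averaging over $\zeta$,
$$\mathbb E\big\|\mathbb E[Y_s\mid Z]\big\|\le C'\theta n+H(Z)/\theta .$$
Take $\theta=\eta/(2C')$, and require $m_0h(q)\le\eta^2/(4C')$. Then the right side is at most $\eta n$ whenever $H(Z)\le m_0h(q)n$.

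Finally, $1_{W_s}-\varepsilon1_V=Y_s-\rho(1_A-\bar\alpha)$. By (22a), the last term contributes at most $4\eta n$. ∎

Proof of (7): Choose $q$ to meet the requirements of (21), (25) and (30). Then choose $\delta\le\varepsilon^2$ by (11). By (26), (28d) and (30),
$$\mathbb E\,w(I_{s+1})\ge\Big(1-\frac1n\Big)\mathbb E\,w(I_s)+\frac{w\cdot x-9\varepsilon n}n .$$
We may assume $w\cdot x\ge9\varepsilon n$. Since $w\cdot x\le n$ and $\exp(-\ell)\le\varepsilon$,
$$\mathbb E\,w(I_{\ell n})\ge(1-\exp(-\ell))(w\cdot x-9\varepsilon n)\ge w\cdot x-10\varepsilon n .$$
The edges of $I_{\ell n}$ always form an independent matching. ∎

## VII

We derive (3) from (7) in three steps. We may assume $k\ge2$.

(31) *It is enough to treat the case where $b=1$ and every edge has exactly $k$ vertices.*

Replace each vertex $v$ by $b_v$ copies. Replace each edge $e$ by $\lceil1/\delta\rceil$ copies for every choice of copies of its vertices. Let the copies of $e$ be parallel in the matroid and share $x_e$ equally. Enlarge each new edge to size $k$ by new vertices which belong to no other edge.

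Degrees are now at most $1$, and codegrees at most $\delta$. Independent matchings of the new hypergraph project to independent $b$-matchings of the old one.

(32) *In that case, for any $\varepsilon'>0$ and small enough $\delta$, every $w\in[0,1]^E$ admits an independent matching $I$ in the support of $x$ with*
$$w(I)\ge w\cdot x-\varepsilon'x(E).$$

Delete the edges with $x_e=0$, and then the isolated vertices. Let $n_v=\lfloor1/x(E_v)\rfloor$ and $\Omega=\prod_v\{1,\dots,n_v\}$. Take one copy of the instance for each point of $\Omega$, with the direct sum of the matroids. Identify two copies of $v$ whenever their points agree outside coordinate $v$.

The new degrees are $n_vx(E_v)\in(1/2,1]$. So there are at most $2k|\Omega|x(E)$ vertices. Two distinct new vertices occur together in at most one copy, so codegrees are still at most $\delta$.

By (7), there is an independent matching of weight at least $|\Omega|\,(w\cdot x-\varepsilon'x(E))$. Its part in some copy is as required.

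(33) *For small enough $\delta$, every $w\ge0$ admits an independent matching of weight at least $(1-\varepsilon)\,w\cdot x$.*

We use the standard device of grouping weights. Let $L\ge2$ be an integer. Give each edge of positive weight the level $\lfloor\log_Lw_e\rfloor$. Delete the residue class of levels, modulo $L$, which contributes least to $w\cdot x$. This loses at most a fraction $1/L$.

The other levels form blocks of $L-1$ consecutive levels. Within a block, weights differ by a factor less than $L^{L-1}$. Apply (32), with $\varepsilon'=L^{-L}$, to the restriction of $x$ to each block. This gives independent matchings $I_j$, one for each block, with
$$\sum_jw(I_j)\ge(1-1/L)^2\,w\cdot x .$$

Combine them, heaviest block first. Let $I$ be the independent matching built so far. Discard from the next $I_j$ the at most $k|I|$ edges which meet edges of $I$. By matroid augmentation, all but at most $|I|$ of the rest can be added to $I$.

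Charge the discarded edges to the members of $I$, at most $k+1$ to each. An edge which is $i$ blocks below $e$ weighs at most $L^{-i}w_e$. So the total weight ever charged to $e$ is at most $(k+1)w_e/(L-1)$. The final matching satisfies
$$\Big(1+\frac{k+1}{L-1}\Big)w(I)\ge(1-1/L)^2\,w\cdot x .$$
A large $L$ proves (33).

The convex hull of the independent matchings is closed downward in $\mathbb R_+^E$. So a non-negative vector outside it is separated from it by some $w\ge0$. Thus (33) proves (3). ∎

(34) Proof of (4): Raise the vector of degrees to a maximal vector $y\in P(N)$. It is a convex combination of bases. So $1_V-y$ is a convex combination of bases of the dual matroid $N^*$.

For each $v$, add a new edge $\{v\}$ of value $1-y_v$. Let the new edges carry $N^*$. Degrees are now at most $1$, and codegrees are unchanged. Apply (3) to $M\oplus N^*$, with $\varepsilon/2$ in place of $\varepsilon$; we may assume $\varepsilon<1$.

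We obtain a random $M$-independent matching $I$ of old edges, with mean $(1-\varepsilon/2)x$. With it comes an $N^*$-independent set $S$ of vertices not covered by $I$, with mean $(1-\varepsilon/2)(1_V-y)$.

Extend $S$ to a basis $S'$ of $N^*$. Then $\mathbb E|S'-S|\le\varepsilon|V|/2$. Delete from $I$ the at most $|S'-S|$ edges which meet $S'$. The remaining edges cover a subset of $V-S'$, which is a basis of $N$. Since $x(E)\le|V|$, their mean $x'$ is as required. ∎

## VIII

Let $M_0,M_1,\dots,M_k$ be matroids on $E$ without loops. Call a parallel class of any of $M_1,\dots,M_k$ a *class*. Classes of different matroids are counted separately.

(35) **Theorem.** *For every $k\ge1$ and $\varepsilon,\gamma\in(0,1)$ there is a $\delta>0$ with the following property. Let $x\in P(M_0)\cap\dots\cap P(M_k)$. Suppose that $x(C\cap C')\le\delta$ for any two classes $C$ and $C'$ of different matroids.*

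(a) *If $M_1,\dots,M_k$ are direct sums of matroids of rank one, then $(1-\varepsilon)x$ is in the convex hull of the sets independent in all $k+1$ matroids.*

(b) *If $M_1,\dots,M_k$ are arbitrary, and $x(C)\ge\gamma$ for every class $C$, then some set independent in all $k+1$ matroids has at least $(1-\varepsilon)x(E)$ members.*

Proof: Take the classes as vertices, and regard each element as the edge made of its $k$ classes. Then (a) is (3).

For (b), let $N$ be the direct sum of the simplifications of $M_1,\dots,M_k$. The vector of degrees is in $P(N)$, and there are at most $kx(E)/\gamma$ vertices. Apply (4) with $\varepsilon\gamma/k$ in place of $\varepsilon$. ∎

Theorem (3) also gives approximate decompositions.

(36) **Theorem.** *For every $k$ and $0<\varepsilon<1$ there is a $\delta>0$ with the following property. Let $\Delta\ge1/\delta$ be an integer. Suppose that every edge has at most $k$ vertices, every vertex is in at most $\Delta$ edges, and every two vertices are together in at most $\delta\Delta$ edges. Let $M$ be any matroid in which $E$ is a union of $\Delta$ independent sets. Then some $\Delta$ disjoint independent matchings together contain at least $(1-\varepsilon)|E|$ edges.*

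Proof: For $e\in E$ and $1\le i\le\Delta$, form an edge $(e,i)$ whose vertices are $e$ itself and the pairs $(v,i)$, $v\in e$. Let these edges carry the direct sum of $\Delta$ copies of $M$. The constant vector $1/\Delta$ is in the polyhedron of this matroid. Its degrees are at most $1$, its codegrees are at most $\delta$, and its sum is $|E|$. Apply (3) with $k+1$ in place of $k$. ∎

(This use of pairs is Edmonds' reduction of matroid partition to matroid intersection [6]. Without the matroid, Pippenger and Spencer [15] prove the stronger statement that $(1+\varepsilon)\Delta$ matchings cover all edges. For colouring the intersection of two matroids, see [3].)

A *partial transversal* of an $n\times n$ array is a set of cells, no two in the same row or column.

(37) **Theorem.** *Let $0<\varepsilon<1$, and let $n$ be large enough in terms of $\varepsilon$. Let the cells of an $n\times n$ array be the elements of any matroid in which they can be partitioned into $n$ independent sets. Then there are at least $(1-\varepsilon)n$ disjoint independent partial transversals, each having at least $(1-\varepsilon)n$ cells.*

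Proof: Apply (36) to the complete bipartite graph, with $\Delta=n$ and with $\varepsilon^2$ in place of $\varepsilon$. Each of the $n$ matchings has at most $n$ edges. So at most $\varepsilon n$ of them have fewer than $(1-\varepsilon)n$. ∎

For example, scatter the vectors of $n$ bases of an $n$-dimensional vector space over the array, one to a cell, in any way. Some partial transversal then consists of $n-o(n)$ linearly independent vectors.

Where the matroid has $n$ parallel classes of $n$ cells each and rank $n$, the array is an *equi-$n$-square* of Stein [19], who conjectured an independent partial transversal of size $n-1$. For these squares, the bound $2n/3$, up to a constant term, is in [1]. The conjecture was refuted in [16], and (37) was proved, with polynomial error terms, in [4].

For general matroids, Aharoni, Kotlar and Ziv [2] obtain one partial transversal of size $n-\sqrt n$ when every row is independent. In (37) the independent sets need have no relation to the rows or the columns.

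(38) Theorem (3) holds for any integral polymatroid $P(f)$ in place of $P(M)$. The independent $b$-matchings are then replaced by the integer vectors of $P(f)$ whose degrees are at most $b$.

To see this, replace each $e$ by $f(\{e\})$ copies. Call a set of copies independent when its vector of multiplicities is in $P(f)$. This defines a matroid whose polyhedron projects onto $P(f)$ [6]. Lifting $x$ to it changes neither degrees nor codegrees.

## IX

(39) The factor $1-\varepsilon$ in (3) cannot be replaced by $1$. In a complete graph with an odd number $n$ of vertices, the constant vector $1/(n-1)$ has sum $n/2$, which exceeds the size of every matching.

(40) Two unrestricted matroids on the edges cannot be allowed. Partition a four-element set into two pairs in each of the three possible ways. This gives three partition matroids. The constant vector $1/2$ is in all three polyhedra, but no two elements are independent in all three.

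Replace each element by $m$ parallel copies of value $1/(2m)$. Take the two classes of the first matroid as vertices, and give each copy a second vertex of its own. The codegrees tend to $0$ as $m$ grows. Yet $x(E)=2$, while a matching independent in the other two matroids has at most one edge.

The same four elements, with the classes of two of the matroids as vertices, show that the codegree hypothesis cannot be dropped.

(41) Matroids are the only non-empty hereditary families which can take the place of $M$ in (3), with their convex hulls in place of $P(M)$.

Any other such family has members $I+e$ and $I+f+g$, with $e,f,g$ distinct and outside $I$, such that neither $I+e+f$ nor $I+e+g$ is a member [18, Section 39.1]. Let $x$ be the average of the first two incidence vectors. Take a single vertex $v$, with $E_v=\{f,g\}$ and $b_v=1$.

If the conclusion of (3) held for every $\varepsilon$, then $x$ itself would be a convex combination of matchings in the family. Each of these would contain $I$, and hence at most one of $e,f,g$. But $x_e+x_f+x_g=3/2$.

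(42) The theorems above assert existence. The $\delta$ given by the proof is very small, and we have not shown that the rounding can be done in polynomial time. It would be interesting to know whether, for fixed $k$, a power of $\varepsilon$ will serve as $\delta$.
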